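# Trading Computation for Accuracy with Invalid and Irrelevant Instruments and a Weakly Nonlinear First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear first stage can identify an endogenous treatment effect when instruments have linear direct effects on the outcome. We study how weak the nonlinearity may be in the model of Fan and Wu (2020). There are polynomially many candidate instruments, $L\ge n$. A fixed number are relevant, with $s$-smooth additive effects ($s\ge3/4$) at distance at least $\kappa$ from linearity. At most $s_2\le L^{1/2-\epsilon}$ are invalid, with $s_2\log L=o(n)$. Put $A=1+n^{-1/2}\kappa^{-1-1/(2s)}$ and $B=1+s_2\log L/\sqrt n$. Under sub-Gaussian and nondegeneracy conditions, the minimax error is of order $\min\{1,(A+B)/(\sqrt n\kappa)\}$. A polynomial-time estimator attains this rate with the sum replaced by the product $AB$. Under the bipartite planted clique conjecture, no polynomial-time estimator improves on it by more than a factor of order $\log^3n$. Between these rates we construct estimators running in time $e^{O(\tau)}n^{O(1)}$. An unconditional lower bound for polynomials of degree $\tau$, together with the minimax bound, matches their error up to constants. Under further separation and orthogonality conditions, there are regimes where a root-$n$ consistent estimator exists but, under the conjecture, no polynomial-time estimator is uniformly consistent.

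## 1 Introduction

An instrumental variable (IV) must move the treatment and have no other link to the outcome. In a long list of candidates, either requirement can fail. Fan and Wu (2020) therefore divide the candidates into four groups: relevant and valid ($\mathcal{IV}_1$), relevant and invalid ($\mathcal{IV}_2$), irrelevant and valid ($\mathcal{IV}_3$), and irrelevant and invalid ($\mathcal{IV}_4$). Their model pairs a sparse additive first stage with linear direct effects, and allows more instruments than observations. Their root-$n$ theorem, however, assumes fewer instruments than observations and direct effects large enough to be selected. We ask what is possible without these two restrictions.

One line of work concerns identification. With a linear first stage, it rests on a majority, plurality or similar rule (Kang et al., 2016; Guo et al., 2018; Lin et al., 2022). A single valid instrument is not enough, because it may be interchangeable with an invalid one. Guo, Zheng and Bühlmann (2022) use the curvature of the first stage instead. Weak curvature of unknown shape acts like many weak instruments, whose cost is known from Chao and Swanson (2005) and Mikusheva and Sun (2022). This cost is our factor $A$. Wang, Chan and Ye (2025) give sufficient conditions for combining many weak moments with estimated nuisance functions.

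A second line concerns sparse nuisance parameters. The minimax error for one regression coefficient with unknown design is $B/\sqrt n$ (Cai and Guo, 2017), and it is attained in polynomial time by debiasing (Javanmard and Montanari, 2014). The closest computational result is due to Xie and Huang (2026), who test a known linear functional in sparse regression. They give a low-degree bound that matches a polynomial-time test up to logarithms, a reduction from sparse canonical correlation analysis, and evidence of a gap under a spiked covariance model. In our problem the relevant functional is set by the first stage, which may be too weak to estimate.

In this paper we show how the two costs combine. They add when computation is unlimited. They multiply in polynomial time, up to logarithms and subject to the bipartite planted clique conjecture. Under the assumptions of Section 3, time $e^{O(\tau)}n^{O(1)}$ suffices for the rate

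$$
r_n(\tau)=1\wedge\frac{A+B\min\{A,\,(1+\kappa^{-1/s}/\tau)^{1/4}\}}{\sqrt n\,\kappa}.\tag{1.1}
$$

Our minimax and degree-$\tau$ lower bounds together match (1.1) up to constants for every $\tau$. The obstruction comes from $\mathcal{IV}_4$. Many instruments in this group, each with a tiny linear effect and a faint nonlinear dependence on a relevant instrument, can jointly imitate the curvature of the first stage.

Our estimator balances the whole first-stage basis against the irrelevant instruments, using an approximate check whose cost is set by $\tau$. Certifying a sparse norm by searching smaller supports is an idea of Koiran and Zouzias (2014) and Ding et al. (2021). Ding et al. (2024) obtain a subexponential trade-off for sparse principal components. To our knowledge, neither the product rate nor the curve (1.1) has been established before.

Section 2 gives the model and the estimators. Section 3 states the results, Section 4 gives an example, and Section 5 concludes. Proofs are in the Appendix.

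Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbf 1_S$ is the indicator vector of $S$. Bold versions of variables stack observations in rows. For a vector or matrix $\mathbf R$, $\|\mathbf R\|_{(j)}$ is the largest norm of a submatrix formed by $j$ of its rows. Constants $c,C$ do not depend on $n$, and stochastic orders are uniform over the model. Running times refer to real arithmetic with Gaussian sampling, and we ignore the numerical error of convex solvers and matrix decompositions.

## 2 Model

### 2.1 Model Setting

We observe $n$ independent copies of $(Y,D,Z)$, with $Z\in\mathbb R^L$ and

$$
Y=\alpha_0+D\beta+Z^T\alpha+\varepsilon,\qquad D=\sum_{j\in\mathcal A_R}f_j(Z_j)+\xi,\qquad E(\varepsilon\mid Z)=E(\xi\mid Z)=0.\tag{2.1}
$$

The errors may be correlated and heteroscedastic.

**Definition 1.** Instrument $j$ is *relevant* if $j\in\mathcal A_R$ and *valid* if $\alpha_j=0$. The unknown set $\mathcal A_R$ has $s_1$ elements. Write $X$ for the relevant instruments and $W\in\mathbb R^p$, $p=L-s_1$, for the others. Split $\alpha$ accordingly into $\alpha_X$ and $\alpha_W$, and put $f(X)=E(D\mid Z)$.

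**Definition 2.** The *curvature* of the first stage is

$$
\operatorname{cur}(f)=\Big\{\sum_{j\in\mathcal A_R}\min_{a,b}\int_0^1(f_j(z)-a-bz)^2dz\Big\}^{1/2}.
$$

Let $\kappa$ be a lower bound on the curvature, $s$ the smoothness of the $f_j$, and $s_2$ an upper bound on the number of invalid instruments. We use the abbreviations

$$
m=\kappa^{-1/s},\qquad k=s_2\log L,\qquad A=1+\sqrt{\frac m{n\kappa^2}},\qquad B=1+\frac k{\sqrt n}.
$$

### 2.2 Identification and Estimation

A function of $Z$ that is orthogonal to $(1,Z)$ but correlated with $f(X)$ identifies $\beta$. We construct a sample version $w$ of such a function. Exact orthogonality to all columns of $\mathbf W$ is generally impossible, so the task is to control the remaining imbalance.

The construction uses $s,s_1,s_2,\kappa$, the constant $K$ of Assumption 1 below, and sufficiently large constants $C_0,C_1$. If $\kappa<n^{-2s/(4s+1)}$, all our rates equal one and we return zero. Otherwise $m\le\sqrt n$, since $s\ge3/4$. Split the sample into three equal parts. When describing and analysing the estimators, we write $n$ for the size of each part, which changes only constants.

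**Relevant instruments.** Take a finite sup-norm net of radius $1/(2s_1\sqrt K)$ in the Hölder ball of Assumption 1. Extend its members by zero outside $[0,1]$. On part 1, minimize the squared error for $D$ over all sets of $s_1$ instruments and all sums of one net function per instrument. Let $\widehat{\mathcal A}_R$ be the minimizing set, and use it in place of $\mathcal A_R$ below.

**Curvature.** Consider piecewise polynomials of degree $\lceil s\rceil$ on $\lceil C_0m\rceil$ equal subintervals of $[0,1]$. Take an orthonormal basis of those that are orthogonal to affine functions. Stacking this basis over the relevant instruments gives $b(X)\in\mathbb R^d$, with $d\le Cm$.

Let $\mathbf H$ have rows $(1,\sqrt{12}(X_i-1/2)^T,b(X_i)^T)$. Let $\boldsymbol\Psi$ consist of the last $d$ columns of $n\mathbf H(\mathbf H^T\mathbf H)^{-1}$. On part 2, compute $\widehat\theta=\boldsymbol\Psi^T\mathbf D/n$. All remaining quantities, including a new $\boldsymbol\Psi$, are computed on part 3.

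**Direct effects.** Let $\mathcal M$ be the $n\times n$ projection that removes all additive piecewise polynomials in $X$ of degree $\lceil s\rceil$ on $\lceil n^{2/3}\rceil$ equal subintervals. Let $\widehat\alpha$ keep the $s_2$ largest entries, in absolute value, of a minimizer over $a\in\mathbb R^p$ of

$$
\frac1{2n}\|\mathcal M(\mathbf Y-\mathbf Wa)\|^2+C_1\sqrt{\frac{\log L}n}\,\|a\|_1.\tag{2.2}
$$

**Weights.** We use weights of the form $w=\boldsymbol\Psi\widehat\theta+\mathcal Mu$. They are exactly orthogonal to the constant and to $\mathbf X$. There are two choices of $u$.

**(S1) Balance one direction.** Choose $u$ to minimize $\|\mathbf W^Tw\|_\infty$ subject to $\|u\|\le C_1\sqrt n\|\widehat\theta\|$.

**(S2) Balance all directions, with budget $\tau\ge1$.** For $\mathbf Q\in\mathbb R^{n\times d}$, define

$$
\mathbf R(\mathbf Q)=\frac{\mathbf W^T(\boldsymbol\Psi+\mathcal M\mathbf Q)}{\sqrt n},\qquad \lambda_j=C_1\sqrt{m+j\log L},\qquad t=\min\{2s_2,\lceil\tau/\log L\rceil\}.
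$$

Let $\mathcal N$ be a union of $1/2$-nets of the unit spheres of all $t$-dimensional coordinate subspaces of $\mathbb R^p$. Grids give $|\mathcal N|\le(CL)^t$. Start from $\mathbf Q=0$, write $\mathbf R=\mathbf R(\mathbf Q)$, and check whether

$$
\|\mathbf Q\|\le2C_1\sqrt n,\qquad \|\mathbf R^T\sigma\|\le2\lambda_t,\qquad \|\mathbf R\mathbf R^T\sigma\|_{(2s_2)}\le2\lambda_{2s_2}\|\mathbf R^T\sigma\|\quad\text{for all }\sigma\in\mathcal N.\tag{2.3}
$$

A failed check supplies a half-space.

- If the first check fails, take top singular vectors $y,x$ of $\mathbf Q$ and use $\{\mathbf Q':y^T\mathbf Q'x\le C_1\sqrt n\}$.
- If the second or third fails at $\sigma$, put $x=\mathbf R^T\sigma/\|\mathbf R^T\sigma\|$, and let $j=t$ or $j=2s_2$ respectively. Normalizing the $j$ largest entries of $\mathbf Rx$ gives a $j$-sparse unit vector $y$ with $y^T\mathbf Rx>2\lambda_j$. Use $\{\mathbf Q':y^T\mathbf R(\mathbf Q')x\le\lambda_j\}$.

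Project $\mathbf Q$ onto this half-space in Frobenius norm and repeat. Stop when (2.3) holds or after $n^2$ rounds. With $\widehat{\mathbf Q}$ the final matrix, set $u=\widehat{\mathbf Q}\widehat\theta$.

**Algorithm 1.**

1. Compute $\widehat{\mathcal A}_R$, $\widehat\theta$ and $\widehat\alpha$.
2. Compute $w$ by (S1) or (S2).
3. Return $w^T(\mathbf Y-\mathbf W\widehat\alpha)/w^T\mathbf D$, truncated to $[-K,K]$. Return zero if any step is undefined.

Call the output $\widehat\beta_0$ under (S1) and $\widehat\beta_\tau$ under (S2). For fixed $s_1$ and polynomial $L$, their running times are $n^{O(1)}$ and $e^{O(\tau)}n^{O(1)}$.

## 3 Theoretical Properties

Let $\mathcal P$ be the set of laws satisfying (2.1) and the following conditions.

**Assumption 1.**

(C1) $|\beta|\le K$, $\|\alpha\|_0\le s_2$, and at least one relevant instrument is valid. Also $E[\exp\{(\varepsilon^2+\xi^2)/K^2\}\mid Z]\le2$.

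(C2) $X$ takes values in $[0,1]^{s_1}$, with density between $1/K$ and $K$. For each unit vector $y$, $\operatorname{Var}(y^TW\mid X)\ge1/K$ and $E[\exp\{(y^TW)^2/K^2\}\mid X]\le2$.

(C3) For $j\in\mathcal A_R$, $f_j$ has Hölder norm of order $s$ at most $K$, and $E\operatorname{Var}\{f_j(Z_j)\mid Z_{-j}\}\ge1/K$. Finally, $\operatorname{cur}(f)\ge\kappa$.

**Assumption 2.** The numbers $s\ge3/4$, $s_1\ge2$ and $\epsilon\in(0,1/2)$ are fixed, and $K$ is fixed and sufficiently large in terms of them. The other parameters may vary with $n$, subject to

$$
0<\kappa\le1,\qquad n\le L\le n^{1/\epsilon},\qquad 2s_1\le s_2\le L^{1/2-\epsilon},\qquad s_2\log L=o(n).
$$

Both assumptions are in force from now on. Condition (C2) requires neither a sparse precision matrix nor a smooth $E(W\mid X)$. Under (C3) every relevant instrument is strong, and only its nonlinear part may be weak. The smoothness range includes the range $s>1.5$ of Fan and Wu (2020). The bound $s_2\le L^{1/2-\epsilon}$ is the sparsity condition of Cai and Guo (2017).

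**Lemma 3.1.** Suppose $\kappa\ge n^{-2s/(4s+1)}$. There is a nonrandom $\theta\in\mathbb R^d$ with $\|\theta\|\ge\kappa/2$ such that, with probability tending to one:

(i) $\widehat{\mathcal A}_R=\mathcal A_R$;

(ii) on parts 2 and 3, $\|\boldsymbol\Psi\|\le\sqrt{2Kn}$ and $\|\boldsymbol\Psi^T\mathbf f/n-\theta\|\le\|\theta\|/4$;

(iii) $\|\mathcal M\mathbf Wy\|\le C\sqrt n$ for all $2s_2$-sparse unit $y$, and $\|\widehat\alpha-\alpha_W\|\le C\sqrt{k/n}$.

**Lemma 3.2.** Under the same condition, with probability tending to one, (S1) gives $\|\mathbf W^Tw\|_\infty\le C\sqrt{n\log L}\,\|\widehat\theta\|$. Also (S2) stops with (2.3) satisfied and

$$
\|\mathbf R(\widehat{\mathbf Q})\|_{(2s_2)}\le C\sqrt{m+k}\,(1+m/\tau)^{1/4}.
$$

Lemma 3.2 is the source of the trade-off. It controls the imbalance on every set of $2s_2$ instruments, although the search enumerates only sets of size $t$.

**Theorem 3.1 (upper bounds).** For any sequence $\tau\ge1$, uniformly over $\mathcal P$,

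$$
\widehat\beta_0-\beta=O_p\Big(1\wedge\frac{AB}{\sqrt n\kappa}\Big),\qquad \widehat\beta_\tau-\beta=O_p\Big(1\wedge\frac{A+B(1+m/\tau)^{1/4}}{\sqrt n\kappa}\Big).
$$

The estimator with the smaller bound attains $r_n(\tau)$.

**Theorem 3.2 (all estimators).** There is $c>0$ such that

$$
\liminf_{n\to\infty}\ \inf_{\widehat\beta}\ \sup_{P\in\mathcal P}P\Big\{|\widehat\beta-\beta|\ge c\Big(1\wedge\frac{A+B}{\sqrt n\kappa}\Big)\Big\}\ge\frac14.
$$

Thus $\widehat\beta_\tau$ with $\tau=m$ has the minimax rate. So does $\widehat\beta_0$, except possibly when

$$
n^{-2s/(4s+1)}\le\kappa\le n^{-s/(2s+1)}\qquad\text{and}\qquad k\ge\sqrt n.\tag{3.1}
$$

The two bounds on $\kappa$ are the classical detection and estimation rates for a smooth function (Ingster and Suslina, 2003). Computation can therefore matter only when the curvature lies between being detectable and being estimable.

**Theorem 3.3 (polynomials of degree $\tau$).** There is $c>0$ with the following property. Suppose (3.1) holds and $1\le\tau\le m$, and put

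$$
\delta=c\Big(1\wedge\frac{B\min\{A,(m/\tau)^{1/4}\}}{\sqrt n\kappa}\Big).
$$

There are two priors on $\mathcal P$ with the same $\mathcal A_R$, one with $\beta=0$ and one with $\beta=\delta$, whose marginal laws for the data satisfy

$$
|E_1F-E_0F|\le o(1)\sqrt{\operatorname{Var}_0F}.
$$

This holds uniformly over polynomials $F$ of degree at most $\tau$ in $\mathbf W$ whose coefficients are arbitrary square-integrable functions of $(\mathbf Y,\mathbf D,\mathbf X)$.

Up to constants, $r_n(\tau)$ is the larger of $\delta$ and the minimax rate. It is of the order of the minimax rate when (3.1) fails or $\tau>m$. Degree $\tau$ is the usual proxy for running time $e^{\tau}$, up to logarithms in the exponent (Kunisky et al., 2019). That correspondence is heuristic, and Theorem 3.3 does not rely on it. For general polynomial-time algorithms we use the following conjecture.

**Conjecture BPC** (bipartite planted clique; Brennan and Bresler, 2020, Conjecture 2.3). Let $N_1,N_2$ be polynomial in one another, and let $q_i=o(\sqrt{N_i})$. Consider an $N_1\times N_2$ matrix of independent fair bits, and the same matrix with a uniformly placed $q_1\times q_2$ submatrix set to one. No randomized polynomial-time test distinguishes them with both error probabilities tending to zero.

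**Theorem 3.4 (polynomial time).** Under Conjecture BPC, there is $c>0$ such that every randomized polynomial-time estimator satisfies

$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}P\Big\{|\widehat\beta-\beta|\ge c\Big(1\wedge\frac{AB}{\sqrt n\kappa\log^3n}\Big)\Big\}>0.
$$

We now return to root-$n$ estimation. Let $\gamma$ be the vector of population slopes of $D$ on $(1,X)$. Let $\mathcal P^*\subset\mathcal P$ consist of the laws such that:

- $\operatorname{Cov}(X,W)=0$, $\|\alpha\|\le K$ and $\operatorname{Var}(\varepsilon\mid Z)\ge1/K$;
- for each relevant $j$, $|\gamma_j|\ge1/K$, and either $\alpha_j=0$ or $|\alpha_j|\ge1/K$.

On this class, curvature is needed only to decide which strong instrument is valid.

**Corollary 3.1.**

(i) If $r_n(\tau)\to0$, an estimator running in time $e^{O(\tau)}n^{O(1)}$ is root-$n$ consistent and asymptotically normal, uniformly over $\mathcal P^*$. In particular, such an estimator exists if $A+B=o(\sqrt n\kappa)$, and a polynomial-time one exists if $AB=o(\sqrt n\kappa)$.

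(ii) If $A+B\ge\sqrt n\kappa$ infinitely often, no estimator is uniformly consistent over $\mathcal P^*$.

(iii) If $AB\ge\sqrt n\kappa\log^3n$ for all large $n$ and Conjecture BPC holds, no polynomial-time estimator is uniformly consistent over $\mathcal P^*$.

The gap disappears if $\mathcal{IV}_4$ is known to be empty. With $\widehat\alpha=0$ and $u=0$, the proof of Theorem 3.1 then gives the rate $1\wedge A/(\sqrt n\kappa)$ in polynomial time. The first half of the proof of Theorem 3.2 shows that this rate is optimal.

## 4 An Example

Take $s=2$, $L=n^2$, $s_2=\lfloor n^{0.55}\rfloor$ and $\kappa=n^{-0.43}$. Then (3.1) holds for large $n$, and

$$
A\asymp n^{0.0375},\qquad B\asymp n^{0.05}\log n,\qquad \sqrt n\kappa=n^{0.07}.
$$

Hence $\sqrt n\kappa$ lies polynomially far above $A+B$ and polynomially far below $AB$. The critical budget is

$$
\tau^*=\kappa^{-1/s}\Big(\frac{s_2\log L}{n\kappa}\Big)^4\asymp n^{0.135}\log^4n.
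$$

If $\tau/\tau^*\to\infty$, time $e^{O(\tau)}$ gives root-$n$ asymptotic normality on $\mathcal P^*$. Polynomials of degree at most $\tau^*$ cannot separate two values of $\beta$ a constant apart. Under Conjecture BPC, no polynomial-time estimator is uniformly consistent. This covers any polynomial-time modification of the estimator of Fan and Wu (2020).

## 5 Conclusion

Under Assumptions 1 and 2, weak curvature and irrelevant invalid instruments have costs that add in the minimax rate. Under Conjecture BPC, the costs multiply for polynomial-time estimators, up to logarithms. The attainable rate (1.1) connects the two cases.

The intermediate lower bound is proved for polynomials, not for all algorithms. The estimators use known smoothness, sparsity and curvature bounds. The least favourable irrelevant instruments are conditionally Gaussian, so the computational bounds do not cover a model that requires all instruments to be bounded.

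## Appendix

We first record some facts about part 3 of the sample. Put

$$
\overline{\mathbf W}=E(\mathbf W\mid\mathbf X),\qquad \mathbf V=\mathbf W-\overline{\mathbf W},\qquad \Sigma=\frac1n\sum_i\mathcal M_{ii}\operatorname{Var}(W_i\mid X_i).
$$

By (C2) and Jensen's inequality, each row of $\overline{\mathbf W}$ has norm at most $K$, so $\|\overline{\mathbf W}\|\le K\sqrt n$. For large $n$ we have $\operatorname{tr}\mathcal M\ge n/2$, so the eigenvalues of $\Sigma$ lie in $[1/(2K),C]$. Taylor approximation gives

$$
\|\mathcal M\mathbf f\|\le C\sqrt n\,n^{-2s/3}\le C.\tag{A.1}
$$

Given $\mathbf X$, the rows of $\mathbf V$ are independent, centered and uniformly sub-Gaussian. Let $y,y'\in\mathbb R^p$ and $h\in\mathbb R^n$ be functions of $\mathbf X$ with $\|y\|,\|y'\|\le C$ and $\|h\|\le C\sqrt n$. For $1\le z\le n$, with conditional probability at least $1-Ce^{-z}$,

$$
|h^T\mathbf Vy|+|y^T\mathbf V^T\mathcal M\mathbf Vy'-ny^T\Sigma y'|\le C\sqrt{nz}.\tag{A.2}
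$$

The first term is a sub-Gaussian sum. For the second, apply the Hanson–Wright inequality (Rudelson and Vershynin, 2013) to $\mathbf V(y\pm y')$. These vectors have independent coordinates, and $\|\mathcal M\|\le1$, $\|\mathcal M\|_F^2\le n$.

### A.1 Proof of Lemma 3.1

(i) There are at most $CL^{s_1}$ candidate fits $g$, all uniformly bounded. Each excess loss

$$
(D-g)^2-\xi^2=(f-g)^2+2\xi(f-g)
$$

is uniformly sub-Gaussian. With probability at least $1-CL^{s_1}e^{-cn}$, every empirical excess loss is within $1/(4K)$ of $E(f-g)^2$. Some fit on $\mathcal A_R$ has $E(f-g)^2\le1/(4K)$. A fit on any other set omits a relevant instrument, so (C3) gives $E(f-g)^2\ge1/K$. This proves (i). The three parts are independent, so we may analyse the later steps with the true $\mathcal A_R$.

(ii) The functions forming a row of $\mathbf H$ are orthonormal in $L^2([0,1]^{s_1})$, and their squares sum to at most $Cm$. By (C2) and the matrix Chernoff inequality (Tropp, 2012), $\lambda_{\min}(\mathbf H^T\mathbf H/n)\ge1/(2K)$ with probability at least $1-Cme^{-cn/m}$. On this event $\|\boldsymbol\Psi\|\le\sqrt{2Kn}$.

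Project each $f_j$ in $L^2[0,1]$ onto the piecewise polynomials, with remainder $r_j$. Let $\theta$ collect the coefficients of $b$. Projection onto polynomials of fixed degree on an interval is bounded in sup norm. Hence $\sum_j\|r_j\|_\infty\le C(C_0m)^{-s}$, which is at most $\kappa/(8\sqrt{2K})$ for large $C_0$.

Since $\operatorname{cur}(f)^2=\|\theta\|^2+\sum_j\int r_j^2$, we get $\|\theta\|\ge\kappa/2$. Also

$$
\|\boldsymbol\Psi^T\mathbf f/n-\theta\|\le\sqrt{2K}\sum_j\|r_j\|_\infty\le\kappa/8\le\|\theta\|/4.
$$

(iii) Put $\widehat\Omega=\mathbf W^T\mathcal M\mathbf W/n$ and $\Omega=\Sigma+\overline{\mathbf W}^T\mathcal M\overline{\mathbf W}/n$. The eigenvalues of $\Omega$ lie in $[1/(2K),C]$. Apply (A.2) with $z=Ck$ on $1/4$-nets of the $2s_2$-sparse unit spheres. With probability tending to one,

$$
|y^T(\widehat\Omega-\Omega)y|\le C\sqrt{k/n}\quad\text{for all $2s_2$-sparse unit }y.
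$$

This proves the first claim. By Loh and Wainwright (2012, supplement, Lemma 12), it also implies

$$
|y^T(\widehat\Omega-\Omega)y|\le27C\sqrt{k/n}\,(\|y\|^2+\|y\|_1^2/s_2)\quad\text{for all }y.
$$

As $k=o(n)$, we have $y^T\widehat\Omega y\ge\|y\|^2/(4K)$ on the cone $\|y\|_1\le4\sqrt{s_2}\|y\|$.

Next, $\mathcal M(\mathbf Y-\mathbf W\alpha_W)=\mathcal M(\beta\mathbf f+\beta\boldsymbol\xi+\boldsymbol\varepsilon)$. By (A.1), (C1) and a union bound,

$$
\|\mathbf W^T\mathcal M(\mathbf Y-\mathbf W\alpha_W)\|_\infty/n\le\tfrac12C_1\sqrt{\log L/n}
$$

with probability tending to one. The basic Lasso inequality (Bickel et al., 2009) then places the error $y$ of (2.2) in the cone and gives $y^T\widehat\Omega y\le3C_1\sqrt{k/n}\,\|y\|$. Thus $\|y\|\le C\sqrt{k/n}$. Passing to the nearest $s_2$-sparse vector at most doubles the error. ∎

### A.2 Proof of Lemma 3.2

*A balanced matrix exists.* Condition on $\mathbf X$ with $\|\boldsymbol\Psi\|\le\sqrt{2Kn}$. Define

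$$
\Pi=\Sigma^{-1}\overline{\mathbf W}^T\boldsymbol\Psi/n,\qquad \mathbf Q^*=-\mathbf V\Pi.
$$

Then $\|\Pi\|\le C$. The rows of $\mathbf Q^*$ are independent, centered and uniformly sub-Gaussian in $\mathbb R^d$, with $d\le n$. Hence $\|\mathbf Q^*\|\le C_1\sqrt n$ with probability tending to one.

For unit vectors $x\in\mathbb R^d$ and $y\in\mathbb R^p$,

$$
\sqrt n\,y^T\mathbf R(\mathbf Q^*)x=(\boldsymbol\Psi x)^T\mathbf Vy-(\mathcal M\overline{\mathbf W}y)^T\mathbf V\Pi x-\{y^T\mathbf V^T\mathcal M\mathbf V\Pi x-ny^T\Sigma\Pi x\}.
$$

By (A.2), $|y^T\mathbf R(\mathbf Q^*)x|\le C\sqrt z$ with probability at least $1-Ce^{-z}$. The $1/4$-nets for $x$ and for $j$-sparse $y$ contain at most $9^d(9L)^j$ pairs. Taking $z=C(m+j\log L)$ shows that, with probability tending to one,

$$
\|\mathbf R(\mathbf Q^*)\|_{(j)}\le\lambda_j\qquad\text{for }j\in\{t,2s_2\}.\tag{A.3}
$$

The vector $\widehat\theta$ is independent of part 3. A union bound over coordinate vectors $y$ therefore gives $\|\mathbf R(\mathbf Q^*)\widehat\theta\|_\infty\le C\sqrt{\log L}\,\|\widehat\theta\|$ with probability tending to one. Since $u=\mathbf Q^*\widehat\theta$ is feasible in (S1), the first claim follows.

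*The search stops.* We use the relaxation argument of Agmon (1954). By (A.3) and the bound on $\|\mathbf Q^*\|$, every half-space in (S2) contains $\mathbf Q^*$.

Each projection moves $\mathbf Q$ by at least a constant $c>0$. This is immediate for the first check. For the others, the constraint is violated by at least $\lambda_j$. Its normal $\mathcal M\mathbf Wyx^T/\sqrt n$ has Frobenius norm at most $C$, by Lemma 3.1(iii).

Each round thus reduces $\|\mathbf Q-\mathbf Q^*\|_F^2$ by at least $c^2$. The initial value is at most $C_1^2nd=o(n^2)$, so the search stops with (2.3) satisfied.

*The checks control all sparse directions.* Write $\mathbf R=\mathbf R(\widehat{\mathbf Q})$. By (2.3) and the net property, every $t$-sparse $\sigma$ satisfies

$$
\|\mathbf R\mathbf R^T\sigma\|_{(2s_2)}\le8\lambda_t\lambda_{2s_2}\|\sigma\|.
$$

Split a $2s_2$-sparse unit vector $y$ into $J=\lceil2s_2/t\rceil$ vectors $y_i$ that are $t$-sparse with disjoint supports. Then

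$$
\|\mathbf R^Ty\|^2=\sum_iy^T\mathbf R\mathbf R^Ty_i\le8\lambda_t\lambda_{2s_2}\sum_i\|y_i\|\le8\sqrt J\,\lambda_t\lambda_{2s_2}.
$$

If $t<2s_2$, then $t\log L\ge\tau$ and $J\lambda_t^2\le Ck(1+m/\tau)$. If $t=2s_2$, then $J\lambda_t^2\le C(m+k)$. In both cases $\|\mathbf R^Ty\|^2\le C(m+k)(1+m/\tau)^{1/2}$. ∎

### A.3 Proof of Theorem 3.1

We may assume $\kappa\ge n^{-2s/(4s+1)}$. Write $\widehat\theta=\overline\theta+\zeta$, where $\overline\theta=\boldsymbol\Psi^T\mathbf f/n$ on part 2. Given instruments of that part satisfying Lemma 3.1(ii), $\zeta$ is centered with covariance at most $CI/n$. Hence, for any $x$ independent of part 2,

$$
\|\widehat\theta\|=O_p(A\|\theta\|),\qquad \zeta^Tx=O_p(\|x\|/\sqrt n),\qquad \widehat\theta^Tx=O_p(\|\theta\|\|x\|).\tag{A.4}
$$

Both choices of weights satisfy $\|u\|,\|w\|\le C\sqrt n\|\widehat\theta\|$ with probability tending to one. They depend on part 3 only through its instruments. By (C1) and (A.1), each of $w^T\boldsymbol\varepsilon/n$, $w^T\boldsymbol\xi/n$ and $u^T\mathcal M\mathbf f/n$ is $O_p(A\|\theta\|/\sqrt n)$.

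Two vectors within $\|\theta\|/4$ of $\theta$ have inner product at least $7\|\theta\|^2/16$. Lemma 3.1(ii) and (A.4) therefore give

$$
\frac{w^T\mathbf D}n\ge\|\theta\|^2\Big(\frac7{16}-\Xi\frac A{\sqrt n\kappa}\Big),\qquad 0\le\Xi=O_p(1).\tag{A.5}
$$

Put $\Delta=\alpha_W-\widehat\alpha$. It is $2s_2$-sparse, with norm $O_p(\sqrt{k/n})$. Since $w$ is orthogonal to the constant and to $\mathbf X$,

$$
w^T(\mathbf Y-\mathbf W\widehat\alpha)-\beta w^T\mathbf D=w^T\boldsymbol\varepsilon+w^T\mathbf W\Delta.\tag{A.6}
$$

Under (S1), Lemma 3.2 gives

$$
|w^T\mathbf W\Delta|/n\le\|\mathbf W^Tw\|_\infty\|\Delta\|_1/n=O_p(A\|\theta\|k/n).
$$

Under (S2), $w^T\mathbf W\Delta/n=\widehat\theta^Tx$ with $x=\mathbf R(\widehat{\mathbf Q})^T\Delta/\sqrt n$. This $x$ does not depend on part 2, so the last bound in (A.4) applies and no factor $A$ appears. By Lemma 3.2 and $m\le C\sqrt n$,

$$
\|x\|=O_p\{(1+m/\tau)^{1/4}(m+k)/n\}=O_p\{(1+m/\tau)^{1/4}B/\sqrt n\}.
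$$

When $\Xi A/(\sqrt n\kappa)\le1/4$, divide (A.6) by $w^T\mathbf D$ and use (A.5) to obtain the stated rates. Otherwise truncation bounds the error by $2K\le8K\Xi A/(\sqrt n\kappa)$. Truncation also gives the minimum with one. ∎

### A.4 The least favourable laws

Fix a smooth function $\phi$, compactly supported in $(0,1)$, with $\int\phi=\int z\phi(z)dz=0$ and $\int\phi^2=1$. For an integer $N\ge1$ and a unit vector $v\in\mathbb R^N$, put

$$
\phi_l(z)=\sqrt N\phi(Nz-l+1),\qquad g=\sum_{l=1}^Nv_l\phi_l.
$$

Then $\int g^2=1$, $g$ is orthogonal to affine functions, and $\|g\|_\infty\le C\sqrt N\|v\|_\infty$. Its Hölder norm is at most $CN^{s+1/2}\|v\|_\infty$.

Let $X$ be uniform on $[0,1]^{s_1}$. Let $\xi,\nu\in\mathbb R$ and $G\in\mathbb R^p$ be standard normal, with all four independent. Let $S\subset\{1,\dots,p\}$ have size $q=s_2-s_1\ge s_2/2$. For $0<\delta\le1$, set

$$
D=\sum_jX_j+T,\qquad Y=\delta\sum_{j\text{ even}}X_j+U.
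$$

With $g=g(X_1)$, define three laws:

| Law | $T$ | $U$ | $W$ |
|---|---|---|---|
| $P_0$ | $2\kappa g+\xi$ | $\nu$ | $G$ |
| $P_1$ | $2\kappa g+\xi$ | $\nu$ | $G+(\eta g-a\nu)\mathbf 1_S$ |
| $P_2$ | $2\kappa g\cos\vartheta+\xi$ | $2\kappa g\sin\vartheta+\nu$ | $G$ |

Here $\vartheta=\arctan\delta$, and $a,\eta>0$ satisfy

$$
2\kappa\delta=\frac{qa\eta}{1+qa^2}.\tag{A.7}
$$

Constants in the lower bounds do not depend on $K$.

**Lemma A.1.** Suppose $\kappa N^{s+1/2}\|v\|_\infty\le2$. For $P_1$, suppose also that $qa^2\le1$ and $\sqrt q\,\eta\|g\|_\infty=o(1)$. For large $n$ the three laws belong to $\mathcal P$, with $\beta=0$ under $P_0$ and $\beta=\delta$ under $P_1$ and $P_2$. They belong to $\mathcal P^*$ if $\delta\ge1/K$.

*Proof.* Under $P_0$, model (2.1) holds with $\beta=0$ and $\varepsilon=\nu$. The odd-indexed $X_j$ are valid.

Under $P_1$, Gaussian conditioning and (A.7) give

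$$
U=2\kappa\delta g+W^T\alpha_W+\nu',\qquad \alpha_W=-\frac a{1+qa^2}\mathbf 1_S,
$$

where $\nu'\sim N(0,(1+qa^2)^{-1})$ is independent of $(Z,\xi)$. Under $P_2$, put $\alpha_W=0$ and $\nu'=\nu$. In both cases

$$
Y=\delta D-\delta\sum_{j\text{ odd}}X_j+W^T\alpha_W+(\nu'-\delta\xi).
$$

So $\beta=\delta$, the even-indexed $X_j$ are valid, and (C1) holds.

Given $X$, each unit projection of $W$ is normal, with mean $o(1)$ and variance in $[1,2]$. This gives (C2).

The Hölder norms are bounded, and the curvature is at least $2\kappa\cos\vartheta\ge\kappa$. Each $f_j(X_j)$ is bounded and has variance at least $1/12$. The law of $Z$ is within total variation $\sqrt q\,\eta\|g\|_\infty=o(1)$ of a law under which $X$ and $W$ are independent. Every predictor of $f_j(X_j)$ from $Z_{-j}$ that is bounded by $\|f_j\|_\infty$ therefore has mean squared error at least $1/12-o(1)$. This gives (C3).

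Finally, $\gamma_j=1$ and $\operatorname{Cov}(X,W)=0$, because $g$ is orthogonal to affine functions. The other conditions of $\mathcal P^*$ follow from the displayed equations. ∎

Under (3.1) we have $\kappa\le n^{-3/10}$. If $qa^2\le1$, then (A.7) gives $\sqrt q\,\eta\le4\kappa/(\sqrt q\,a)$. The extra conditions for $P_1$ therefore hold whenever

$$
\frac c{\sqrt n\log^2n}\le qa^2\le1\qquad\text{and}\qquad\|g\|_\infty\le C\sqrt{\log n}.\tag{A.8}
$$

For independent uniform $q$-subsets $S,S'$, comparison with sampling with replacement (Hoeffding, 1963, Theorem 4) gives

$$
Ee^{z|S\cap S'|}\le(1+qe^z/p)^q\le\exp(2L^{-\epsilon})\to1\qquad(0\le z\le\epsilon\log L).\tag{A.9}
$$

### A.5 Proof of Theorem 3.2

The class $\mathcal P$ grows as $\kappa$ decreases, and the claimed rate is one for $\kappa\le n^{-2s/(4s+1)}$. We may thus assume $\kappa\ge n^{-2s/(4s+1)}$. If two mixtures with $\beta=0$ and $\beta=\delta$ are within total variation $1/2$, every estimator errs by at least $\delta/2$ with probability at least $1/4$ under one of them. We give two such pairs.

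*The term in $A$.* Take $N=\lfloor m\rfloor$ and $v=\omega/\sqrt N$, where $\omega$ has independent random signs. Compare the mixtures of $P_0$ and $P_2$. Put

$$
n_l=\sum_i\phi_l(X_{i1})^2,\qquad \rho_l^2=4\kappa^2n_l/N.
$$

Then $En_l=n$ and $En_l^2\le n^2+CnN\le Cn^2$.

Given $\mathbf X$, the normalized projections of $(\mathbf T,\mathbf U)$ on the vectors $(\phi_l(X_{i1}))_i$ are sufficient and independent. Their laws are $\omega_l\rho_l(\cos\vartheta,\sin\vartheta)+N(0,I_2)$, with $\vartheta$ replaced by zero under $P_0$. The Kullback–Leibler divergence contributed by index $l$ is

$$
F_l(\rho_l)-F_l(\rho_l\cos\vartheta),\qquad F_l(z)=E\log\cosh\{\rho_l(z+G_0)\},\quad G_0\sim N(0,1).
$$

Since $\tanh$ is odd, bounded by one and 1-Lipschitz, $F_l'(z)\le\rho_l\min(1,\rho_lz)$ for $z\ge0$. Also $1-\cos\vartheta\le\delta^2/2$. The total divergence is thus at most

$$
\frac{\delta^2}2\sum_lE\min(\rho_l^2,\rho_l^4)\le C\delta^2\min\Big(n\kappa^2,\frac{n^2\kappa^4}m\Big)\le C\delta^2\frac{n\kappa^2}{A^2}.
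$$

By Pinsker's inequality, we can take $\delta=c\{1\wedge A/(\sqrt n\kappa)\}$.

*The term in $k$.* This part adapts the construction of Cai and Guo (2017). Take $N=1$, $g=\phi$, $\eta=a$ and $qa^2=\min(ck/n,\kappa)$. Lemma A.1 applies, and (A.7) gives $\delta\asymp1\wedge k/(n\kappa)$.

Compare $P_0$ with the mixture of $P_1$ over uniform $S$. The law of $(\mathbf X,\mathbf T,\mathbf U)$ is the same under both. Given these variables, $\mathbf W$ is standard Gaussian noise under $P_0$. Under $P_1$ it has the added mean

$$
\mathbf h\mathbf 1_S^T,\qquad \mathbf h=\eta\mathbf g-a\mathbf U.\tag{A.10}
$$

The conditional chi-square divergence is $Ee^{\|\mathbf h\|^2|S\cap S'|}-1$. For small $c$, we have $\|\mathbf h\|^2\le Cna^2\le\epsilon\log L$ with probability tending to one. By (A.9), the total variation distance tends to zero.

Since $(A+B)/(\sqrt n\kappa)\le2A/(\sqrt n\kappa)+k/(n\kappa)$, the larger of the two separations proves the theorem. ∎

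### A.6 Proof of Theorem 3.3

Use $N=\lfloor m\rfloor$, $v=\omega/\sqrt N$, $n_l$ and $\rho_l$ as in Section A.5, and let $S$ be uniform. Compare the mixtures of $P_0$ and $P_1$.

Put $na^2=c_1\log L$ for a small constant $c_1$, and define $\eta$ by (A.7). Let $\Lambda=\min\{A,(m/\tau)^{1/4}\}$. Under (3.1) we have $B\le2k/\sqrt n$. For $c\le c_1/16$ and large $n$, it follows that

$$
\eta/a\le4\kappa\delta/(qa^2)\le\Lambda.
$$

By (A.8) and Lemma A.1, both priors are supported on $\mathcal P$.

The variables $\mathcal O=(\mathbf X,\mathbf T,\mathbf U)$ are equivalent to $(\mathbf X,\mathbf D,\mathbf Y)$ and have the same law under both priors. We apply the Hermite calculation of Kunisky et al. (2019) conditionally on $\mathcal O$.

Expand $F=\sum_{|\mathbf i|\le\tau}F_{\mathbf i}(\mathcal O)H_{\mathbf i}(\mathbf W)$ in orthonormal Hermite polynomials. Then $\operatorname{Var}_0F\ge\sum_{\mathbf i\ne0}EF_{\mathbf i}^2$. By (A.10),

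$$
E_1\{H_{\mathbf i}(\mathbf W)\mid\mathcal O\}=E\{(\mathbf h\mathbf 1_S^T)^{\mathbf i}\mid\mathcal O\}/\sqrt{\mathbf i!}.
$$

The Cauchy–Schwarz inequality and the multinomial theorem give

$$
(E_1F-E_0F)^2\le\operatorname{Var}_0(F)\sum_{1\le j\le\tau}\frac{E(\mathbf h^T\mathbf h')^j\,E|S\cap S'|^j}{j!}.\tag{A.11}
$$

Here $\mathbf h,\mathbf h'$ use the same $\mathcal O$ and two independent draws $\omega,\omega'$ from the posterior given $\mathcal O$. We bound the $L^j$ norm, for $j\le\tau$, of

$$
\mathbf h^T\mathbf h'=\frac{\eta^2}N\sum_ln_l\omega_l\omega_l'-a\eta(\mathbf g+\mathbf g')^T\mathbf U+a^2\|\mathbf U\|^2.
$$

The vector $\mathbf U$ is independent of $(\mathbf X,\omega,\omega')$, and $\|g\|_\infty\le C$. The last two terms therefore contribute at most $C(a\eta\sqrt{n\tau}+na^2)$.

Given $\mathbf X$, the signs $\omega_l\omega_l'$ are independent across $l$, with means

$$
0\le E\tanh(\rho_l^2+\rho_lG_0)\le\rho_l^2.
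$$

Put $n_*=\max_ln_l$. By Hoeffding's inequality, the conditional $L^j$ norm of $N^{-1}\sum_ln_l\omega_l\omega_l'$ is at most

$$
4\kappa^2n_*^2/N+Cn_*\sqrt{j/N}.
$$

Each $n_l$ is at most $CN$ times a $\operatorname{Bin}(n,1/N)$ count, whose exponential has mean at most $e^{2n/N}$. A union bound gives $\|n_*\|_{L^{2j}}\le C(n+N\log N+Nj)$. This is at most $Cn$, because $j,N\le m\le\sqrt n$. Hence

$$
\|\mathbf h^T\mathbf h'\|_{L^j}\le Cna^2\Big\{\Lambda^2\frac{n\kappa^2}m+\Lambda^2\sqrt{\frac\tau m}+\Lambda\sqrt{\frac\tau n}+1\Big\}\le Cc_1\log L.
$$

The last step uses $A^2\le4m/(n\kappa^2)$, which holds under (3.1), and $\Lambda^4\le m/\tau$.

Choose $c_1$ so that $Cc_1\le\epsilon$. The sum in (A.11) is then at most $E\exp(\epsilon|S\cap S'|\log L)-1$, which tends to zero by (A.9). ∎

### A.7 Proof of Theorem 3.4

Put $\delta=1\wedge AB/(\sqrt n\kappa\log^3n)$. When (3.1) fails, either $\min(A,B)\le2$ or $A\ge\sqrt n\kappa$. If this happens infinitely often, Theorem 3.2 proves the claim. We therefore assume (3.1) for all large $n$, so that

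$$
n^{1/(2s+1)}\le m\le\sqrt n,\qquad A\le2\sqrt{m/(n\kappa^2)}\le2m^{1/4}.
$$

Set

$$
N=\lfloor m(\log n)^{-1/(2s)}\rfloor,\quad \ell=\lfloor\sqrt{N/\log n}\rfloor,\quad z_0=3\sqrt{\log n},\quad \mu=\frac{\log2}{z_0},\quad a=\frac\mu{4\sqrt n},
$$

and define $\eta$ by (A.7). For large $n$ we have $N\ge m/\log n$, and

$$
\frac\eta a\le\frac{4\kappa\delta}{qa^2}\le\frac{CA}{\log n},\qquad \frac{\sqrt n\kappa}{\sqrt N}+\frac1{\sqrt\ell}\le\frac{C\sqrt{\log n}}A.\tag{A.12}
$$

The input is an $(N-1)\times\lfloor p/8\rfloor$ bit matrix that may contain a planted $\ell\times q$ block. These sizes satisfy the conditions of Conjecture BPC. We transform the input into an IV sample in three steps.

*Step 1: add two rows known to be planted.* Draw a $2\times p$ matrix of fair bits, and let $\mathcal J$ be the set of its columns equal to $(1,1)^T$. With probability tending to one, $|\mathcal J|\ge p/8$. Below these two rows, put the input columns in uniformly random distinct positions in $\mathcal J$. Fill the other positions with fair bits.

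Under the null, the result is a matrix of fair bits, up to total variation $o(1)$. Under the alternative, compare it with fair bits having an all-one block on the two new rows, a uniform $\ell$-set $I$ of old rows, and a uniform $q$-set $S$ of columns. Given new rows with $|\mathcal J|\ge p/8$, the two laws agree, since in both $S$ is uniform within $\mathcal J$. The laws of the new rows have chi-square divergence $E4^{|S\cap S'|}-1=o(1)$, by (A.9). So the two laws are within total variation $o(1)$.

*Step 2: turn bits into Gaussians.* We follow Ma and Wu (2015). Let $\varphi$ be the standard normal density, and put

$$
\chi(z)=(e^{\mu z-\mu^2/2}-1)\,1\{|z-\mu/2|\le z_0\}.
$$

Then $|\chi|\le1$, and $\int\chi\varphi=0$ by reflection about $\mu/2$. Replace each one by a draw from $(1+\chi)\varphi$ and each zero by a draw from $(1-\chi)\varphi$. Rejection sampling accepts with probability $1/2$, so $n$ trials per entry suffice with probability $1-o(1)$.

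A fair bit becomes exactly $N(0,1)$. A planted bit becomes $N(\mu,1)$ up to total variation $Ce^{-(z_0-1)^2/2}$, and there are at most $n^2$ planted bits. Up to total variation $o(1)$, we therefore obtain

$$
\boldsymbol\Gamma=\mu\,(1,1,\mathbf 1_I^T)^T\mathbf 1_S^T+\text{standard Gaussian noise}.
$$

Under the null, read $S=\varnothing$ and let $I$ be any fixed $\ell$-set.

*Step 3: give the first stage the hidden shape.* For $\|\mathbf J\|\le1$, define

$$
\mathcal K_{\mathbf J}(\boldsymbol\Gamma)=\mathbf J\boldsymbol\Gamma+(I_n-\mathbf J\mathbf J^T)^{1/2}\mathbf G,
$$

where $\mathbf G$ is fresh standard Gaussian noise. This map multiplies the mean by $\mathbf J$ and keeps the noise standard Gaussian.

Draw $v'$ uniformly from the unit sphere of $\mathbb R^N$, and put

$$
y=4\sqrt n\kappa\,v'+N(0,I_N),\qquad e=y/\|y\|,\qquad \rho=e^Tv'.
$$

Draw a uniformly random linear isometry $\mathbf O:\mathbb R^{N-1}\to e^\perp$. For the analysis only, define

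$$
v=\rho e+\sqrt{(1-\rho^2)/\ell}\;\mathbf O\mathbf 1_I.
$$

Given $(y,\rho,I,S)$, the components of $v$ and $v'$ in $e^\perp$ are both uniform on the sphere of radius $\sqrt{1-\rho^2}$. Thus $(v,y)$ has the law of $(v',y)$ and is independent of $(I,S)$. The reduction does not know $v$, but it holds a correctly distributed noisy observation $y$ of it.

Draw $\mathbf X$ and $\mathbf U$ as under $P_0$, and let $\Phi_{il}=\phi_l(X_{i1})$. Set

$$
\mathbf T=\mathcal K_{\Phi/(2\sqrt n)}(y),\qquad \mathbf W=\mathcal K_{\mathbf J}(\boldsymbol\Gamma),\qquad \mathbf J=\frac1\mu\Big[-a\mathbf U,\ \ \eta\rho\,\Phi e,\ \ \eta\sqrt{(1-\rho^2)/\ell}\;\Phi\mathbf O\Big].
$$

We check that both maps are defined with probability tending to one. Bernstein's inequality gives $\|\Phi\|^2=\max_ln_l\le4n$ and $\|\mathbf U\|^2\le4n$. Since $\sqrt n\kappa\to\infty$, we also have $|y^Tv'|\le8\sqrt n\kappa$ and $\|y\|\ge\sqrt N/2$. Hence $|\rho|\le16\sqrt n\kappa/\sqrt N$, and (A.12) gives

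$$
\|\mathbf J\|\le\frac12\Big\{1+\frac\eta a\big(|\rho|+\ell^{-1/2}\big)\Big\}\le\frac12+\frac C{\sqrt{\log n}}\le1.
$$

If any step fails, the reduction returns an arbitrary sample.

Given $(\mathbf X,\mathbf U,v,I,S)$, the vector $\mathbf T$ is $N(2\kappa\Phi v,I_n)$. Given also $(y,v',\mathbf O,\mathbf T)$, the matrix $\mathbf W$ is standard Gaussian noise plus $(\eta\Phi v-a\mathbf U)\mathbf 1_S^T$. Form $\mathbf D$ and $\mathbf Y$ as in Section A.4. Up to total variation $o(1)$, the output is a sample from $P_0$ under the null and from $P_1$ under the alternative, mixed over uniform $v$ and $S$.

With probability at least $1-2N/n^2$, we have $\sqrt N\|v\|_\infty\le2\sqrt{\log n}$. By (A.8) and Lemma A.1, the corresponding laws belong to $\mathcal P$.

Suppose a polynomial-time estimator had error below $\delta/2$ with probability tending to one, uniformly over $\mathcal P$. The test $1\{\widehat\beta\ge\delta/2\}$ would then contradict Conjecture BPC. ∎

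### A.8 Proof of Corollary 3.1

(i) Theorem 3.1 supplies a uniformly consistent pilot estimator. Let $\widehat\gamma^Y$, $\widehat\gamma^D$ and $\widehat\gamma^e$ be the least squares slopes on $(1,X)$ of $Y$, $D$ and $e=W^T\alpha_W+\varepsilon$. Then

$$
\widetilde\beta_j:=\frac{\widehat\gamma^Y_j}{\widehat\gamma^D_j}=\beta+\frac{\alpha_j+\widehat\gamma^e_j}{\widehat\gamma^D_j}.
$$

On $\mathcal P^*$, $e$ is uniformly sub-Gaussian and uncorrelated with $X$. Put $\widetilde X=\operatorname{Var}(X)^{-1}(X-EX)$, which is bounded by (C2). We have

$$
\widehat\gamma^D=\gamma+O_p(n^{-1/2}),\qquad \widehat\gamma^e=\frac1n\sum_i\widetilde X_i(e_i-Ee)+O_p(n^{-1}).
$$

Since $|\gamma_j|\le C$, there is a constant $c_2>0$ such that $|\alpha_j/\gamma_j|\ge2c_2$ for every invalid relevant $j$. Return $\widetilde\beta_j$ for the smallest $j\in\widehat{\mathcal A}_R$ whose ratio is within $c_2$ of the pilot, or return the pilot if there is none.

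With probability tending to one, the selected index is the first valid relevant index $j^*$. Lyapunov's theorem then gives, along every sequence of laws in $\mathcal P^*$,

$$
\sigma^{-1}\sqrt n(\widetilde\beta_{j^*}-\beta)\to N(0,1),\qquad \sigma^2=\gamma_{j^*}^{-2}E\{\widetilde X_{j^*}^2(e-Ee)^2\}\in[c,C].
$$

The two special cases follow by taking $\tau=m$ and $\tau=1$.

(ii) When $A+B\ge\sqrt n\kappa$, the separation in Section A.5 is at least a positive constant that does not depend on $K$. For $K$ large enough, Lemma A.1 places both priors in $\mathcal P^*$.

(iii) If (3.1) fails infinitely often, the hypothesis gives $A+B\ge\sqrt n\kappa$ infinitely often, and (ii) applies. Otherwise the reduction of Section A.7 applies with $\delta=1$, and its laws lie in $\mathcal P^*$ by Lemma A.1. ∎
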